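\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vphi}{\boldsymbol{\phi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fiedler Vector Convergence of Interacting Random Walks\\ via an Integrating Factor}
\author{Claude}
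\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fiedler vector of a graph can be estimated by two groups of random walkers that kill each other at a rate set by a parameter $\kappa$. Doshi and Eun, who introduced this process, showed that for large $\kappa$ its normalized fluid limit always converges, with the Fiedler vector as the only stable fixed point. We replace their Jacobian estimates, Lyapunov function and invariance principle by an integrating factor and one use of the Cauchy--Schwarz inequality. The proof takes a few lines and allows repeated eigenvalues. An elementary comparison argument then removes the normalization and identifies the exact condition on $\kappa$, namely $\kappa>N\lambda_2$ for a graph with $N$ nodes and algebraic connectivity $\lambda_2$. We also prove directly that, with $n$ walkers per group, the long run fraction of time spent away from the Fiedler direction is $O(n^{-1/2})$. The proofs extend to time reversible Markov chains.
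\end{abstract}

\section{Introduction}

A Fiedler vector is an eigenvector for the least positive eigenvalue $\lambda_2$ of the Laplacian $\mL$ of a connected graph \cite{Fiedler}. Its signs give a standard way of cutting the graph in two \cite{Luxburg}. For graphs that can only be explored edge by edge, Doshi and Eun \cite{DE} proposed estimating it with two competing groups of random walkers. As the groups grow, their densities $\vx$ and $\vy$ follow a system of ordinary differential equations (ODEs). The main theorem about this system \cite[Theorem 4.3]{DE} asserts that, for sufficiently large interaction strength $\kappa$, the difference $\vz=\vx-\vy$ always converges to a fixed point, the Fiedler vector is asymptotically stable, and every other fixed point is unstable.

The only proof of this theorem known to us is the original one. It shows that $\vz=\zero$ is unstable by splitting a $2N\times2N$ Jacobian into three matrices and using Kronecker products and Weyl's inequalities. It then shows that the Rayleigh quotient of $\vz$ decreases, and concludes with the Courant--Fischer theorem, LaSalle's principle and Lyapunov's stability and instability criteria. The Rayleigh quotient is scale invariant, so this establishes convergence of $\vz/\|\vz\|$ and leaves the length of $\vz$ untreated. The long run behavior of the walkers is then obtained by appeal to Bena\"im and Weibull \cite{BW}.

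In this paper we show that none of these tools is needed. The equation for $\vz$ is the heat equation plus a scalar multiple $\Lambda(t)\vz$. An integrating factor therefore gives the direction of $\vz$ explicitly, and a one-line lower bound on $\Lambda$ handles the origin. These two steps, Proposition~\ref{prop:unstable} and Theorem~\ref{thm:main}, replace all of Section~4 of \cite{DE}. To obtain the theorem in its strongest reading, we also prove it for $\vz$ itself (Theorem~\ref{thm:length}). The observation behind this addition is that $\vx+\vy$, divided by the leading coefficient of $\vz$, solves a cooperative equation in which $\Lambda$ no longer appears.

Several of our ingredients come from earlier work. The explicit formula is the continuous time power method, familiar from the Rayleigh quotient flow \cite{HM}. Burdzy and Quastel \cite{BQ} used the same linear structure, and the boundedness of Fourier coefficients, for a closely related two-species system with instant annihilation. Spencer, Blunt and Foulkes \cite{SBF} used sum and difference coordinates for the rate equations of signed walkers in quantum Monte Carlo. Our comparison argument combines the fluctuation method \cite{HHG} with Krasnosel'ski\u{\i}'s scaling argument \cite{Kras}; see \cite{ZJ} for general threshold theorems of this kind. Excluding unstable points from stationary laws by second order terms goes back at least to Fort and Pag\`es \cite{FP}; see also \cite{Attali}. We borrow ideas from these works, but assume no result from them or from \cite{DE}.

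Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:process} recalls the process and its fluid limit. Section~\ref{sec:flow} proves the main theorem and needs only the ODE from Section~\ref{sec:process}. Section~\ref{sec:back} treats the long run behavior of the walkers, Section~\ref{sec:rev} covers reversible chains, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}
Vectors are written in bold, $\ones$ is the all-ones vector, and $\ve_1,\dots,\ve_N$ is the standard basis of $\R^N$. Inequalities between vectors, the product $\vx\circ\vy$, the square $\vx^2$ and the absolute value $|\vx|$ are taken entrywise. Until Section~\ref{sec:rev}, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are Euclidean. Let $\Sigma$ be the set of probability vectors in $\R^N$, and let $S\triangleq\Sigma\times\Sigma$.

A fixed point or compact invariant set is \emph{stable} if trajectories that start close enough to it remain in any prescribed neighborhood of it, and \emph{unstable} otherwise. It is \emph{asymptotically stable} if it is stable and attracts all nearby trajectories.

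\subsection{The graph Laplacian}
Let $\mL$ be the Laplacian of a connected, undirected, possibly weighted graph on $N\geq2$ nodes, and let $\mQ=-\mL$. For $i\neq j$, the rate $Q_{ji}$ is positive if $i$ and $j$ are neighbors and zero otherwise. The eigenvalues of $\mL$ are $0=\lambda_1<\lambda_2\leq\dots\leq\lambda_N$, with orthonormal eigenvectors $\vv_1,\dots,\vv_N$. The vectors $\vv_2,\dots,\vv_N$ span $\{\vz:\ones^T\vz=0\}$. We write $\Pi$ for the orthogonal projection onto the $\lambda_2$-eigenspace and $g>0$ for the smallest gap between distinct eigenvalues.

\section{The interacting process and its deterministic limit}\label{sec:process}

\subsection{The stochastic process}
In the process of \cite{DE} there are $n$ walkers of each of two types, all moving with rates $\mQ$. Each walker is also killed at rate $\kappa/n$ per opposing walker at its node, where $\kappa>0$. It then jumps to the position of a uniformly chosen walker of its own type. The densities $(\vx^n(t),\vy^n(t))$ form an irreducible Markov chain on a finite subset of $S$, with transitions
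\begin{equation}\label{eq:rates}
\vx\ \to\ \vx+(\ve_i-\ve_j)/n\qquad\text{at rate}\qquad n\,x_j\,(Q_{ji}+\kappa y_jx_i),\qquad i\neq j,
\end{equation}
and likewise with $\vx$ and $\vy$ exchanged.

\subsection{The deterministic system}
Summing jumps times rates gives the drift $F(\vx,\vy)$ of the chain, which is the right side of
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\vx&=-\mL\vx+\Lambda\vx-\kappa\,\vx\circ\vy,\\
\dot\vy&=-\mL\vy+\Lambda\vy-\kappa\,\vx\circ\vy,
\end{aligned}
\qquad\qquad \Lambda\triangleq\kappa\,\vx^T\vy .
\end{equation}
On $S$ we have $\ones^T\dot\vx=0$, and $\dot x_i\geq0$ when $x_i=0$; the same holds for $\vy$. So this polynomial system has unique solutions that stay in the compact set $S$ for all $t\geq0$. We study it on $S$.

The link between the chain and the ODE is a standard estimate \cite{Kurtz,DN}, included for completeness. It is used only in Theorem~\ref{thm:walkers}(ii).

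\begin{proposition}[Proof in Appendix~\ref{app}]\label{prop:fluid}
Let $M$ be a Lipschitz constant of $F$ on $S$, let $B\geq\kappa+\max_i|Q_{ii}|$, and let $h(s)=(1+s)\log(1+s)-s$. If the chain and the ODE start at the same point, then for all $\epsilon,T>0$,
\[
\mathbb P\Big(\sup_{t\leq T}\|(\vx^n,\vy^n)(t)-(\vx,\vy)(t)\|\geq\epsilon\Big)
\leq4N\exp\Big(-nBT\,h\Big(\frac{\epsilon e^{-MT}}{\sqrt{2N}\,BT}\Big)\Big).
\]
\end{proposition}

For an unweighted graph, taking $B=(N-1)(1+\kappa)$ implies the bound in \cite[Theorem 3.4]{DE}. The almost sure convergence stated there follows by Borel--Cantelli.

\section{The deterministic flow and convergence to the Fiedler vector}\label{sec:flow}

Subtracting the two equations in \eqref{eq:ode} shows that $\vz\triangleq\vx-\vy$ satisfies
\begin{equation}\label{eq:z}
\dot\vz=-\mL\vz+\Lambda(t)\,\vz,\qquad\ones^T\vz=0 .
\end{equation}
Since the entries of $\vx+\vy$ sum to $2$, the Cauchy--Schwarz inequality gives
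\begin{equation}\label{eq:cs}
\Lambda=\frac\kappa4\sum_i\big((x_i+y_i)^2-z_i^2\big)\ \geq\ \frac\kappa N-\frac\kappa4\|\vz\|^2 .
\end{equation}

\subsection{Fixed points}
A fixed point of \eqref{eq:z} is either $\zero$ or an eigenvector of $\mL$ with eigenvalue $\Lambda$. The origin corresponds to the invariant set $S_0\triangleq\{(\vx,\vy)\in S:\vx=\vy\}$.

\begin{proposition}\label{prop:unstable}
If $\kappa>N\lambda_2$, then $S_0$ is unstable, and so is every fixed point of \eqref{eq:ode} at which $\vz$ is not a Fiedler vector.
\end{proposition}

\begin{proof}
On $S_0$ we have $\Lambda\geq\kappa/N>\lambda_2$ by \eqref{eq:cs}. At the remaining fixed points in question, $\Lambda$ is an eigenvalue larger than $\lambda_2$. In each case $\Lambda\geq\lambda_2+\gamma$ on a neighborhood, for some $\gamma>0$. The coefficient $c=\ip{\vv_2}{\vz}$ is bounded on $S$ and satisfies $\dot c=(\Lambda-\lambda_2)c$. Hence no trajectory with $c(0)\neq0$ can stay in that neighborhood, and such initial points are dense in $S$.
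\end{proof}

\subsection{Convergence of the direction}
If $\vz(0)=\zero$ then $\vz\equiv\zero$. Otherwise, let $\lambda$ be the smallest eigenvalue on whose eigenspace $\vz(0)$ has a nonzero projection, and let $\vv$ be that projection scaled to unit length.

\begin{theorem}\label{thm:main}
For every $\kappa>0$ and $\vz(0)\neq\zero$, the direction $\vz(t)/\|\vz(t)\|$ is defined for all $t$ and converges exponentially fast to the eigenvector $\vv$. For this normalized flow, the set of unit Fiedler vectors is asymptotically stable and every other fixed point is unstable. In particular, if $\lambda_2$ is simple, each of $\pm\vv_2$ is asymptotically stable.
\end{theorem}

\begin{proof}
Write $\vz(0)=\sum_kc_k\vv_k$. Integrating \eqref{eq:z} gives
\[
\vz(t)=e^{\int_0^t\Lambda(s)\,ds}\sum_kc_ke^{-\lambda_kt}\,\vv_k .
\]
Thus $a(t)\triangleq\ip{\vv}{\vz(t)}$ is positive, and the unknown factor cancels from the ratio $\vw\triangleq\vz/a$:
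\begin{equation}\label{eq:w}
\vw(t)=\vv+\sum_{k:\,\lambda_k>\lambda}\frac{c_k}{a(0)}\,e^{-(\lambda_k-\lambda)t}\,\vv_k,
\qquad\text{so}\qquad
\|\vw(t)-\vv\|\leq e^{-gt}\,\|\vw(0)-\vv\| .
\end{equation}
Now $\|\vw-\vv\|$ is the tangent of the angle between $\vz$ and $\vv$. So this angle never exceeds its initial value and tends to zero exponentially fast.

Whenever $\Pi\vz(0)\neq\zero$, the limit $\vv$ is the unit Fiedler vector nearest to $\vz(0)$. This proves asymptotic stability. Any other fixed point is a unit eigenvector orthogonal to all Fiedler vectors. Adding an arbitrarily small positive multiple of $\vv_2$ to it changes the limit to $\vv_2$, so it is unstable.
\end{proof}

This completes the proof of the theorem in the form established in \cite{DE}. The argument there treats the unit eigenvectors as isolated, which amounts to assuming that the eigenvalues are simple. If $\lambda_2$ is repeated, the unit Fiedler vectors form a sphere of fixed points, so only the whole set can be asymptotically stable.

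\subsection{Convergence without normalization}
We now go beyond that form and control the length of $\vz$ as well.

\begin{theorem}\label{thm:length}
\textup{(i)} For every $\kappa>0$, every trajectory of \eqref{eq:z} converges to a fixed point. If $\vz(0)\neq\zero$, the limit is a positive multiple of $\vv$ when $\kappa>N\lambda$, and is $\zero$ otherwise.

\textup{(ii)} Let $\lambda_2$ be simple and $\kappa>N\lambda_2$. Then \eqref{eq:ode} has a fixed point $(\vx^*,\vy^*)$ with $\vx^*-\vy^*=a^*\vv_2$ and $a^*>0$, which uniformly attracts each set $K_b\triangleq\{(\vx,\vy)\in S:\ip{\vv_2}{\vz}\geq b\}$, $b>0$. This point and $(\vy^*,\vx^*)$ are asymptotically stable, and all other fixed points are unstable.
\end{theorem}

Put $\vu\triangleq(\vx+\vy)/a$, so that $\vu\geq|\vw|$ and $a=2/\ones^T\vu$. Add the two equations in \eqref{eq:ode}, and use $\dot a=(\Lambda-\lambda)a$ and $4\,\vx\circ\vy=a^2(\vu^2-\vw^2)$. Again $\Lambda$ cancels:
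\begin{equation}\label{eq:u}
\dot\vu=G(\vu,\vw)\triangleq-\mL\vu+\lambda\vu-\kappa\,\frac{\vu^2-\vw^2}{\ones^T\vu}.
\end{equation}
This equation is \emph{cooperative}: as long as $u_i\geq|w_i|$ and $\ones^T\vu>0$, the entry $G_i$ is nondecreasing in each $u_j$ with $j\neq i$. We use this to compare the lower and upper limits of $\vu$.

Let the initial point range over a set $K$, which is a single point outside $S_0$ for part (i) and a nonempty $K_b$ for part (ii). In both cases $\lambda$ and $\vv$ are constant on $K$, and $\vu(0)$ is bounded. By \eqref{eq:w}, $\vw(t)$ is bounded and tends to $\vv$, uniformly on $K$. Define, entrywise,
\[
\underline\vu\triangleq\liminf_{t\to\infty}\,\inf_K\vu(t),\qquad
\overline\vu\triangleq\limsup_{t\to\infty}\,\sup_K\vu(t),\qquad\text{so that}\quad|\vv|\leq\underline\vu\leq\overline\vu .
\]

\begin{lemma}\label{lem:limits}
If $\underline\vu$ is finite then $G(\underline\vu,\vv)\leq\zero$. If $\overline\vu$ is finite then $G(\overline\vu,\vv)\geq\zero$.
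\end{lemma}

\begin{proof}
Suppose $G_i(\underline\vu,\vv)>0$. For small $\epsilon>0$, we have $G_i\geq\epsilon$ at all points entrywise within $\epsilon$ of $(\underline\vu,\vv)$. After some time $T$, all trajectories from $K$ satisfy $\vu\geq\underline\vu-\epsilon\ones$ and $|\vw-\vv|\leq\epsilon\ones$. Whenever also $u_i\leq\underline u_i+\epsilon$, lowering the other entries to $\underline u_j-\epsilon$ shows that $\dot u_i\geq\epsilon$. So all these trajectories have $u_i\geq\underline u_i+\epsilon$ from time $T+2$ on, contradicting the definition of $\underline u_i$. The second claim is symmetric.
\end{proof}

\begin{lemma}\label{lem:compare}
If $\vp,\vq\geq|\vv|$ and $G(\vp,\vv)\leq\zero\leq G(\vq,\vv)$, then $\vq\leq\vp$.
\end{lemma}

\begin{proof}
Take the largest $\theta\in[0,1]$ with $\vd\triangleq\vp-\theta\vq\geq\zero$, and suppose $\theta<1$. Then $d_i=0$ for some $i$. At any such $i$, since $\theta/\ones^T\vq\geq\theta^2/\ones^T\vp$,
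\begin{align*}
0\geq G_i(\vp,\vv)-\theta G_i(\vq,\vv)
&=\sum_{j\neq i}Q_{ji}d_j+\kappa\,\frac{\theta(q_i^2-v_i^2)}{\ones^T\vq}-\kappa\,\frac{\theta^2q_i^2-v_i^2}{\ones^T\vp}\\
&\geq\sum_{j\neq i}Q_{ji}d_j+\kappa\,\frac{(1-\theta^2)v_i^2}{\ones^T\vp}.
\end{align*}
Hence $v_i=0$, and $d_j=0$ at every neighbor $j$ of $i$. By connectedness $\vv=\zero$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
With $\vphi=\ones/N$ and $\mu=\kappa/N$, we have for every $R>0$
\begin{equation}\label{eq:barrier}
G(R\vphi,\vw)=(\lambda-\mu)R\vphi+\kappa\vw^2/R .
\end{equation}

Suppose $\lambda\geq\mu$, which occurs only in part (i). If $a=2/\ones^T\vu$ did not tend to $0$, then $\underline\vu$ would be finite. The two lemmas and \eqref{eq:barrier} would give $R\vphi\leq\underline\vu$ for all large $R$, which is absurd. So $\vz=a\vw\to\zero$.

Suppose $\lambda<\mu$. Choose $R$ so large that, on all trajectories from $K$, we have $\vu(0)<R\vphi$ and \eqref{eq:barrier} is negative at all times. At a first time when some $u_i$ reaches $R\phi_i$, cooperativity would give $\dot u_i\leq G_i(R\vphi,\vw)<0$, which is impossible. So $\overline\vu$ is finite, and the two lemmas give $\overline\vu\leq\underline\vu$. Hence $\vu$ converges to a single limit, uniformly on $K$. The same follows for $a=2/\ones^T\vu$, whose limit $a^*$ is positive, and for $(\vx,\vy)=\frac a2(\vu+\vw,\vu-\vw)$. The limit of a trajectory of \eqref{eq:ode} is a fixed point, which proves (i).

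In (ii), the limit does not depend on $b$ because the sets $K_b$ are nested. For $b<a^*$, the set $K_b$ is a uniformly attracted neighborhood of it. Together with continuous dependence on bounded time intervals, this gives asymptotic stability. Exchanging $\vx$ and $\vy$ covers the case $\ip{\vv_2}{\vz}<0$. Every other fixed point therefore has $\ip{\vv_2}{\vz}=0$, and is unstable by Proposition~\ref{prop:unstable}.
\end{proof}

By part (i), every trajectory has $\vz\to\zero$ when $\kappa\leq N\lambda_2$. The condition $\kappa>N\lambda_2$ in part (ii) is therefore sharp.

\section{From the deterministic flow back to the walkers}\label{sec:back}

A fluid limit on bounded time intervals does not by itself prevent the walkers from lingering near an unstable fixed point. We rule this out with one test function. Let $\nu_n$ be the stationary law of the chain. By the ergodic theorem, $\nu_n(\vz\in U)$ is almost surely the long run fraction of time that $\vz^n=\vx^n-\vy^n$ spends in $U$, from any initial state. The following theorem thus gives the long run statement of \cite[Proposition 5.1(ii)]{DE}, with a rate. That statement must be read up to sign, since $\nu_n$ is unchanged by exchanging the two types.

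\begin{theorem}\label{thm:walkers}
Let $\kappa>N\lambda_2$.

\textup{(i)} There are $\delta,C>0$, depending only on $\mQ$ and $\kappa$, such that for all $n$ and all $0<\epsilon\leq1/5$,
\[
\nu_n\big(\|\vz\|>\delta/2\ \text{ and }\ \|\Pi\vz\|>(1-\epsilon)\|\vz\|\big)\ \geq\ 1-\frac{C}{\epsilon\sqrt n}.
\]

\textup{(ii)} If $\lambda_2$ is simple, then $\nu_n(\vz\in U)\to1$ for every neighborhood $U$ of $\{\pm a^*\vv_2\}$.
\end{theorem}

\begin{proof}
Below, $c$ and $C$ denote positive constants depending only on $\mQ$ and $\kappa$. We may assume that $n$ is large. We use Huber's smoothing of the norm \cite{Huber},
\[
H_s(\vz)\triangleq\begin{cases}(\|\vz\|^2+s^2)/(2s),&\|\vz\|\leq s,\\ \|\vz\|,&\|\vz\|\geq s.\end{cases}
\]
It is convex, is at least $s/2$, and has the Lipschitz gradient $\vz/\max(\|\vz\|,s)$.

\emph{Step 1: the drift.} By \eqref{eq:cs}, there are $\gamma\in(0,g]$ and $\delta>0$ such that $\Lambda\geq\lambda_2+\gamma$ whenever $\|\vz\|\leq\delta$. Put $\rho=H_\delta(\vz)$, $m=\max(\|\vz\|,\delta)$ and $\vr=\Pi\vz/\rho$. Then $\|\vz\|\leq\rho\leq m$ and $\|\vr\|\leq1$. Along \eqref{eq:z} we have $\dot\vr=\beta\vr$, where
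\[
\beta=\Big(1-\frac{\|\vz\|^2}{m\rho}\Big)(\Lambda-\lambda_2)+\frac{\ip{\vz}{\mL\vz}-\lambda_2\|\vz\|^2}{m\rho}
\ \geq\ \gamma\Big(1-\frac{\|\Pi\vz\|^2}{m\rho}\Big)\ \geq\ \gamma\,(1-\|\vr\|^2).
\]
Indeed, the first bracket is nonnegative and vanishes unless $\|\vz\|<\delta$, while $\ip{\vz}{\mL\vz}-\lambda_2\|\vz\|^2\geq g(\|\vz\|^2-\|\Pi\vz\|^2)$. The chain makes jumps of size $O(1/n)$ at total rate $O(n)$, and $\vr$ has a Lipschitz derivative on $S$. So by Taylor's formula its generator $\cA$ satisfies $\cA\vr=\beta\vr+O(1/n)$, uniformly in the state.

\emph{Step 2: the test function.} The vectors $\ve_i-\ve_j$ along edges span $\{\ones^T\vz=0\}$, so we can fix neighbors $i,j$ with $\Pi(\ve_i-\ve_j)\neq\zero$. With $\eta=n^{-1/2}$, we claim that
\begin{equation}\label{eq:test}
\cA\big[H_\eta(\vr)\big]\ \geq\ c\,\eta\,x_j\,(1-\|\vr\|^2)-C/n .
\end{equation}
Write primes for values after a jump. The left side is the sum of the linear term
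\[
\ip{\nabla H_\eta(\vr)}{\cA\vr}=\frac{\beta\|\vr\|^2}{\max(\|\vr\|,\eta)}+O(1/n)
\]
and the remainders $H_\eta(\vr')-H_\eta(\vr)-\ip{\nabla H_\eta(\vr)}{\vr'-\vr}$, weighted by the jump rates. The remainders are nonnegative by convexity. If $\|\vr\|\geq\eta/2$, the linear term is at least $\beta\eta/4-C/n$, which gives \eqref{eq:test}.

If $\|\vr\|<\eta/2$, the linear term is at least $-C/n$. Consider the jump \eqref{eq:rates} from $j$ to $i$. It has
\[
\vr'-\vr=\frac{\Pi(\ve_i-\ve_j)/n+(\rho-\rho')\vr}{\rho'},\qquad|\rho-\rho'|\leq C/n,\qquad \delta/2\leq\rho'\leq C .
\]
So $c/n\leq\|\vr'-\vr\|\leq\eta/2$ for large $n$. Both $\vr$ and $\vr'$ then lie where $H_\eta$ is quadratic, and the remainder equals $\|\vr'-\vr\|^2/(2\eta)$. The rate is at least $nQ_{ji}x_j$, so this jump contributes at least $c\,x_j/(n\eta)=c\,\eta\,x_j$. This proves \eqref{eq:test}. The left side of \eqref{eq:test} has mean zero under $\nu_n$, so
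\begin{equation}\label{eq:mean}
\mathbb E_{\nu_n}\big[x_j(1-\|\vr\|^2)\big]\leq C/\sqrt n .
\end{equation}

\emph{Step 3: node $j$ is well occupied.} Drive each walker by its own independent Poisson clocks: one for each directed edge, and one of rate $\kappa$. When the last one rings, the walker is killed with probability equal to the opposing density at its node. Consider the event that a walker's killing clock is silent during $[0,1]$ and its edge clocks place it at $j$ at time $1$. Given the initial positions, these events are independent, each with probability at least $p=e^{-\kappa}\min_k[e^{\mQ}]_{kj}>0$. So $nx_j^n(1)$ stochastically dominates a binomial variable with parameters $n$ and $p$. Stationarity and Chebyshev's inequality give $\nu_n(x_j<p/2)\leq4/(np)$. With \eqref{eq:mean}, this yields
\[
\mathbb E_{\nu_n}\big[1-\|\vr\|^2\big]\leq C/\sqrt n .
\]
If $\|\vz\|\leq\delta/2$ then $\|\vr\|\leq4/5$. So outside the event in (i) we have $\|\vr\|\leq1-\epsilon$, and Markov's inequality proves (i).

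For (ii), part (i) shows that $\nu_n(|\ip{\vv_2}{\vz}|\geq2\delta/5)\to1$. By Theorem~\ref{thm:length}(ii), at a suitable fixed time the flow carries this whole set as close as we like to the two stable fixed points. By Proposition~\ref{prop:fluid}, the chain follows it with probability tending to one, uniformly in the initial state. Stationarity of $\nu_n$ gives the claim.
\end{proof}

\section{Extension to reversible Markov chains}\label{sec:rev}

Let $\mQ$ be any irreducible rate matrix that is reversible with respect to a probability vector $\pi$. As in \cite{DE}, use the inner product $\ip{\vp}{\vq}=\sum_ip_iq_i/\pi_i$ and its norm. Then $\mL\triangleq-\mQ^T$ is self-adjoint and positive semidefinite, and the orthogonal complement of its kernel is again $\{\ones^T\vz=0\}$. The ODE is still \eqref{eq:ode}, with $\Lambda=\kappa\vx^T\vy$. Inequality \eqref{eq:cs} remains true because the new norm dominates the Euclidean one. Proposition~\ref{prop:fluid}, read in the Euclidean norm, does not use symmetry.

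The only step that changes is \eqref{eq:barrier}. It requires a positive $\vphi\in\Sigma$ and a number $\mu$ with
\[
\mL\vphi+\kappa\vphi^2=\mu\vphi .
\]
For small $\tau>0$, the map $\vx\mapsto\vx+\tau(-\mL\vx+\kappa(\vx^T\vx)\vx-\kappa\vx^2)$ sends $\Sigma$ into itself. Brouwer's theorem gives a fixed point $\vphi$, which solves the equation with $\mu=\kappa\vphi^T\vphi\geq\kappa/N$. If $\phi_i=0$, the equation forces $\phi_j=0$ at all neighbors $j$ of $i$, so $\vphi$ is positive by irreducibility.

Hence Proposition~\ref{prop:unstable} and Theorems~\ref{thm:main}, \ref{thm:length} and \ref{thm:walkers} hold for $\mQ$, with the criterion $\kappa>N\lambda$ in Theorem~\ref{thm:length}(i) replaced by $\mu>\lambda$. The condition $\kappa>N\lambda_2$ remains sufficient, though we no longer claim that it is necessary. An irreducible reversible transition matrix $\mathbf P$ is covered by taking $\mQ=\mathbf P-\mathbf I$. This includes the random walk Laplacian and, after rescaling by square roots of the degrees, the normalized Laplacian.

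\section{Concluding remarks}\label{sec:end}

In the fluid limit, the interaction has no influence on the direction of $\vx-\vy$. The heat equation alone selects the Fiedler vector, which is why the main theorem has so short a proof. The interaction serves to keep the difference from vanishing, and for the combinatorial Laplacian it can do so exactly when $\kappa>N\lambda_2$. We have not tried to optimize the rate in Theorem~\ref{thm:walkers} or the dependence of its constants on the graph and on $\kappa$.

\begin{thebibliography}{99}\small

\bibitem{Attali} J.-G. Attali. Asymptotic stability and equilibrium selection in quasi-Feller systems with minimal moment conditions. arXiv:2601.09880, 2026.

\bibitem{BW} M. Bena\"im and J. W. Weibull. Deterministic approximation of stochastic evolution in games. \emph{Econometrica} 71 (2003), 873--903.

\bibitem{BQ} K. Burdzy and J. Quastel. An annihilating--branching particle model for the heat equation with average temperature zero. \emph{Ann. Probab.} 34 (2006), 2382--2405.

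\bibitem{DN} R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. \emph{Probab. Surv.} 5 (2008), 37--79.

\bibitem{DE} V. Doshi and D. Y. Eun. Fiedler vector approximation via interacting random walks. arXiv:2002.00283, 2020.

\bibitem{Fiedler} M. Fiedler. Algebraic connectivity of graphs. \emph{Czechoslovak Math. J.} 23 (1973), 298--305.

\bibitem{FP} J.-C. Fort and G. Pag\`es. Asymptotic behavior of a Markovian stochastic algorithm with constant step. \emph{SIAM J. Control Optim.} 37 (1999), 1456--1482.

\bibitem{HM} U. Helmke and J. B. Moore. \emph{Optimization and Dynamical Systems}. Springer, 1994.

\bibitem{HHG} W. M. Hirsch, H. Hanisch and J.-P. Gabriel. Differential equation models of some parasitic infections: methods for the study of asymptotic behavior. \emph{Comm. Pure Appl. Math.} 38 (1985), 733--753.

\bibitem{Huber} P. J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35 (1964), 73--101.

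\bibitem{Kras} M. A. Krasnosel'ski\u{\i}. \emph{Positive Solutions of Operator Equations}. Noordhoff, 1964.

\bibitem{Kurtz} T. G. Kurtz. Solutions of ordinary differential equations as limits of pure jump Markov processes. \emph{J. Appl. Probab.} 7 (1970), 49--58.

\bibitem{Luxburg} U. von Luxburg. A tutorial on spectral clustering. \emph{Stat. Comput.} 17 (2007), 395--416.

\bibitem{SBF} J. S. Spencer, N. S. Blunt and W. M. C. Foulkes. The sign problem and population dynamics in the full configuration interaction quantum Monte Carlo method. \emph{J. Chem. Phys.} 136 (2012), 054110. arXiv:1110.5479.

\bibitem{ZJ} X.-Q. Zhao and Z.-J. Jing. Global asymptotic behavior in some cooperative systems of functional differential equations. \emph{Canad. Appl. Math. Quart.} 4, no.~4 (1996).

\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:fluid}}\label{app}

Let $\zeta(t)$ be one of the $2N$ coordinates of
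\[
(\vx^n,\vy^n)(t)-(\vx^n,\vy^n)(0)-\int_0^tF(\vx^n(s),\vy^n(s))\,ds,
\]
say the one belonging to $x_i$. It is a compensated sum of jumps $\pm1/n$. By \eqref{eq:rates}, their total rate is
\[
n\Big(\sum_{j\neq i}Q_{ji}x_j+|Q_{ii}|x_i+\kappa x_i\sum_{j\neq i}x_j(y_i+y_j)\Big)\leq nB .
\]
For $\theta>0$ we have $e^{-\theta}-1+\theta\leq e^\theta-1-\theta$, so both processes $\exp\big(\pm\theta n\zeta(t)-nBt(e^\theta-1-\theta)\big)$ are supermartingales. For $\alpha>0$, the maximal inequality with $\theta=\log(1+\alpha/(BT))$ gives
\[
\mathbb P\Big(\sup_{t\leq T}|\zeta(t)|\geq\alpha\Big)\leq2\exp\big(-nBT\,h(\alpha/(BT))\big).
\]
By Gronwall's inequality, the distance between the chain and the ODE on $[0,T]$ is at most $e^{MT}\sqrt{2N}$ times the largest of these $2N$ suprema. Take $\alpha=\epsilon e^{-MT}/\sqrt{2N}$ and apply a union bound. \qed

\end{document}
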